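# Differentially Private Distributed Constrained Optimization with Suboptimality Independent of the Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server coordinates $n$ users through broadcast signals in order to minimize a smooth convex cost of their total allocation in $\mathbb R^T$. The signals must be $\epsilon$-differentially private with respect to the users' constraint sets. Han, Topcu, and Pappas gave an algorithm whose suboptimality in electric vehicle charging is $O((n\epsilon)^{-1/4})$, and asked for a tighter bound. We show that, for a fixed horizon, the optimal rate is $\Theta((n\epsilon)^{-2})$, with no logarithmic factor. In general, we achieve expected suboptimality $O(L\Delta^2T^2\log^2(2T)/\epsilon^2)$, where $L$ is the smoothness constant and $\Delta$ is the sensitivity of the projection onto a user's constraints. This bound does not depend on the number of users, the size of their sets, or the magnitude of the gradient. A lower bound matches it up to the factor $\log^2(2T)$. At the cost of one more factor of $T$, each user exchanges only $\mathrm{poly}(T)$ times logarithmically many vectors with the server.

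## I. Introduction

The load of a fleet of electric vehicles (EVs) can be moved to hours in which other demand is low. A server can arrange this by announcing prices, observing the total response, and adjusting the prices. The announcements then carry information about when each vehicle is plugged in and how much energy it needs. Differential privacy [2] limits what an observer can learn from them.

Han, Topcu, and Pappas [1] formulated this problem for general convex constraints and analyzed a noisy projected gradient method. Their suboptimality bound is
$$O\big(T^{1/4}n^{1/2}\rho\,(G^3L\Delta/\epsilon)^{1/4}\big),\tag{1}$$
where $\rho$ bounds the norm of the joint allocation and $G$ bounds the gradient. For EV charging, (1) becomes $O((T\Delta/n\epsilon)^{1/4})$. Their simulations showed a faster decay, and they left a tighter bound as an open direction.

*Contributions.* We keep the objective, adjacency relation, and pure privacy guarantee of [1], and replace (1) by $O(L\Delta^2T^2\log^2(2T)/\epsilon^2)$. The parameters $n$, $\rho$, and $G$ disappear, even from logarithms. We also prove a lower bound of $\Omega(L\Delta^2T^2/\epsilon^2)$. For EV charging, we obtain the exact rate in $n$ and $\epsilon$.

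The main obstacle is that an accurate price need not induce a good allocation. If the cost is $s^2/2$ and each user chooses from $[-1,1]$, every nonzero price induces a total of $\pm n$. Smoothing the responses helps, but the required precision then grows with $n$. We instead compute a private ellipsoidal approximation of a level set of the dual function. In the coordinates of this ellipsoid, precision $1/\mathrm{poly}(T)$ suffices for every $n$.

*Related work.* Coordination through private broadcasts is known as the billboard model [5], and it implies joint differential privacy [4]. The closest later results in this model are the noisy dual methods of Hsu et al. [6], Huang and Zhu [7], and Chen and Chua [8], which treat hard coupling constraints. Their main guarantees use the weaker $(\epsilon,\delta)$-privacy and have errors of first order in $1/\epsilon$, corresponding to $(n\epsilon)^{-1}$ per user. The purely private algorithm in [7] loses a further factor $\sqrt n$. We use smoothness of the cost to obtain a second-order error under pure privacy.

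Second-order rates are known for privately minimizing a strongly convex function [9], [11]. Applied to our dual problem, such results provide a price but not an allocation. We borrow the ideas of localization [9], [10] and geometrically increasing privacy budgets [11], [12] from this literature. Our selection rule is related to exponential mechanisms scored by a gradient norm [13], [14]. The bound for that mechanism in [14] contains the logarithm of the ratio of the diameter to a smoothing radius, which is the kind of factor we need to avoid.

We also use centroid cuts [17], rounding by tests along the axes of an ellipsoid [16], primal recovery from accuracy certificates [18], and reweighting in place of exclusion, as in probabilistic bisection [19]. A noisy cutting-plane method was used for private geometric medians in [15]. Our lower bounds combine packing [20] with the idea from [7] that flexible users reveal the demand of the others.

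*Paper organization.* Sections II and III describe the problem, and Section IV states the results. Section V constructs and analyzes the algorithm. Section VI proves the lower bounds and treats EV charging. The longer proofs are in the appendices.

## II. Background: Distributed constrained optimization

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball in $\mathbb R^T$, $e_t$ for the coordinate vectors, and $\Pi_{\mathcal C}$ for projection onto $\mathcal C$. Let $x_+=\max(x,0)$ and $\{h\le\mu\}=\{q:h(q)\le\mu\}$. The distribution on $\mathbb R^T$ with density proportional to $e^{-\|\xi\|/\beta}$ is denoted by $\mathcal L(\beta)$. In our results, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

### B. Coordination by prices

The problem is
$$\min\ U\Big(\sum_{i=1}^n r_i\Big)\quad\text{s.t.}\quad r_i\in\mathcal C_i,\quad i=1,\dots,n.\tag{2}$$
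The sets $\mathcal C_i\subset\mathbb R^T$ are nonempty, compact, and convex. The public function $U:\mathbb R^T\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $U^*$ is the optimal value. We assume a public bound $R$ on $\|\sum_i r_i\|$ over feasible allocations, such as $\sqrt n\rho$. Among our guarantees, only the number of rounds depends on $R$.

The *response* $b_i(p)$ to a price $p\in\mathbb R^T$ is the minimizer of $\langle p,r\rangle$ over $\mathcal C_i$ of least norm. Put $s(p)=\sum_i b_i(p)$. A *menu* is a finite nonempty set $P$ of prices. Every probability vector $\lambda$ on $P$ gives the feasible allocation
$$r_i=\sum_{p\in P}\lambda_p b_i(p).\tag{3}$$

## III. Problem formulation

### A. Differential privacy

The database is $D=(\mathcal C_1,\dots,\mathcal C_n)$. The admissible sets carry a public symmetric neighbor relation.

**Definition 1 (Adjacency and sensitivity [1]).** Two databases are adjacent if they differ only in one user's set, and the two versions of that set are neighbors. We let $\Delta>0$ be a bound on $\|\Pi_{\mathcal C}(r)-\Pi_{\mathcal C'}(r)\|$ over all $r$ and all neighbors $\mathcal C,\mathcal C'$.

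As in [1], a trusted server broadcasts signals and receives sums of user replies. Each user computes a final allocation from their own set and the broadcasts.

**Definition 2 (Private protocol).** A protocol is $\epsilon$-differentially private if its entire sequence $\mathcal M(D)$ of broadcasts satisfies
$$\mathbb P(\mathcal M(D)\in\mathcal R)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in\mathcal R)$$
for all adjacent $D,D'$ and all measurable $\mathcal R$.

Such a protocol is also *jointly* $\epsilon$-differentially private: when user $i$'s set changes, the allocations of all other users together satisfy the same inequality.

**Problem 3.** Determine the smallest worst-case expected suboptimality of an $\epsilon$-differentially private protocol for (2).

### B. Example application: EV charging

User $i$ has a specification $(\bar r_i,E_i)$, and
$$\mathcal C_i=\{r:0\preceq r\preceq\bar r_i,\ \mathbf 1^\top r=E_i\},\qquad U(s)=\tfrac12\|d+s/m\|^2.$$
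Here $d$ is the base load and $m=n/\gamma$ is the number of households. Neighboring specifications satisfy $\|\bar r_i-\bar r_i'\|_1\le\delta r$ and $|E_i-E_i'|\le\delta E$. We have $L=1/m^2$, and the sensitivity theorem of [1] allows us to take $\Delta=2\delta r+\delta E$. A response fills the cheapest available slots first.

## IV. Overview of main results

### A. Results for general constrained optimization problems

The protocol has two versions, which differ in step 2. Section V specifies each step.

> **Algorithm 1: Private coordination by menus.**
> 1. *Localization.* Run Algorithm 2 to obtain an ellipsoid and menus $P_0,\dots,P_J$. Give $P_j$ the weight $2^{-j-2}$.
> 2. *Refinement.* Obtain further menus from Algorithm 3 (version A) or Algorithm 4 (version B). Divide a weight of $1/2$ equally among them.
> 3. *Selection.* Collect $s(p)$ for every price in these menus. Draw $(P,\lambda)$ as in Lemma 11 and broadcast it. The users adopt (3).

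**Theorem 4.** For every $\epsilon>0$, both versions of Algorithm 1 are $\epsilon$-differentially private and always produce a feasible allocation.

**Theorem 5.** The allocation satisfies
$$\mathbb E\Big[U\Big(\sum_i r_i\Big)-U^*\Big]\le
\begin{cases}
O\big(L\Delta^2\,T^3\log^2(2T)/\epsilon^2\big)&\text{in version A},\\[2pt]
O\big(L\Delta^2\,T^2\log^2(2T)/\epsilon^2\big)&\text{in version B}.
\end{cases}$$
Both versions use $O(T\log(2T)\log(2+R\epsilon/\Delta))$ rounds. Each round requests responses to at most $2T$ prices, except for one round of version B, which uses $(2T)^{O(T)}$ prices.

**Theorem 6.** Let $0<\epsilon\le1$ and $n\ge2\lceil T/\epsilon\rceil$. For $U(s)=\frac L2\|s\|^2$, there is a family of sets with sensitivity $\Delta$ on which every jointly $\epsilon$-differentially private mechanism with feasible output has worst-case expected suboptimality at least $L\Delta^2T^2/(3600\,\epsilon^2)$.

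These results concern accuracy and communication. The server computes centroids and draws exact samples, and we make no claim about its running time. The constants are large and have not been optimized.

### B. Results for the case of EV charging

**Theorem 7.** For EV charging, version B has expected suboptimality
$$O\big(T^2\log^2(2T)\,(\gamma\Delta/n\epsilon)^2\big),$$
and version A satisfies the same bound with $T^3$ in place of $T^2$. If $T\ge2$, $\epsilon\le1$, $n\ge2T/\epsilon$, and $d=0$, every jointly $\epsilon$-differentially private mechanism with feasible output has worst-case expected suboptimality $\Omega\big(T(\gamma\Delta/n\epsilon)^2\big)$.

Thus both versions attain the minimax rate $\Theta((\gamma\Delta/n\epsilon)^2)$ for every fixed horizon $T\ge2$.

## V. Differentially private coordination by menus

### A. Review: Results from differential privacy and convex geometry

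**Proposition 8 ([2], [3], [21]).** Adding $\mathcal L(\beta)$ noise to a query of Euclidean sensitivity $\delta$ is $(\delta/\beta)$-differentially private. If each value of a score $h$ has sensitivity $\delta$, then sampling with density proportional to $e^{-\alpha h}$, relative to a finite data-independent measure, is $2\alpha\delta$-differentially private. Privacy parameters add under adaptive composition.

For $\xi\sim\mathcal L(\beta)$, the direction is uniform and independent of the norm, and $\|\xi\|/\beta$ has the Gamma$(T,1)$ distribution. Markov's inequality gives
$$\mathbb P(\|\xi\|>x\beta)\le2^Te^{-x/2}.\tag{4}$$

**Proposition 9.** Let $X$ have a log-concave density with mean $c$ and covariance $H^2$, where $H$ is symmetric positive definite.

(i) [23, Section 5] For every vector $v$ and $t\ge0$, we have $\mathbb P(\langle v,X-c\rangle\ge t\|Hv\|)\ge1/e-t$.

(ii) [22, Theorem 4.1] If $X$ is uniform on a convex body $K$, then $c+H\mathbb B\subseteq K\subseteq c+(T+1)H\mathbb B$.

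Part (i) combines two facts about a log-concave density on the line with variance one: it is bounded by one, and it has mass at least $1/e$ on each side of its mean.

We also use an elementary dilation property. If $h$ is convex, $h(q_0)\le0<\mu$, and $t\ge1$, then
$$\{h\le t\mu\}\subseteq q_0+t\big(\{h\le\mu\}-q_0\big).\tag{5}$$
In particular, $\{h\le\mu\}\subseteq c+A\mathbb B$ implies $\{h\le t\mu\}\subseteq c+2tA\mathbb B$.

### B. The duality gap and private selection

Put $u=\Delta/\epsilon$ and $\bar R=\max(1,R/u)$. In this section and the appendices, replace $\mathcal C_i$ by $\mathcal C_i/u$ and use the cost
$$V(s)=\frac{U(us)}{2Lu^2}+\frac{\|s\|^2}{4\bar R^2}.$$
This function is strongly convex with 1-Lipschitz gradient. Let $s^*$ be its minimizer over feasible totals, and put $V_{\min}=V(s^*)$. Every feasible total $s$ satisfies
$$U(us)-U^*\le2Lu^2\big(V(s)-V_{\min}+\tfrac14\big).\tag{6}$$

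The projection sensitivity is now $\epsilon$. The point $\Pi_{\mathcal C_i}(-tp)$ minimizes $\langle p,r\rangle+\|r\|^2/(2t)$ over $\mathcal C_i$. Its norm is therefore at most $\|b_i(p)\|$, and its limit points as $t\to\infty$ minimize $\langle p,r\rangle$. Hence it converges to $b_i(p)$. It follows that $s(\cdot)$ is measurable and that **$s(p)$ has sensitivity at most $\epsilon$ for every $p$**.

Let $\Phi$ be the convex conjugate of $V$. It is public, finite, differentiable, and 1-strongly convex. Define
$$f(p)=\Phi(p)-\langle p,s(p)\rangle+V_{\min},\qquad g(p)=\nabla\Phi(p)-s(p),$$
$$\psi_p(q)=\Phi(q)-\Phi(p)-\langle s(p),q-p\rangle,\qquad \Psi_P=\max_{p\in P}\psi_p .$$
The function $\langle p,s(p)\rangle$ is a minimum of linear functions, so $f$ is 1-strongly convex. Fenchel's inequality gives $f\ge0$, with equality at $p^*=\nabla V(s^*)$. Thus $f(p)\ge\frac12\|p-p^*\|^2$. Strong convexity of $\Phi$ and the inequality $\langle q,s(q)\rangle\le\langle q,s(p)\rangle$ give
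$$\langle g(p),q-p\rangle+\tfrac12\|q-p\|^2\le\psi_p(q)\le f(q)-f(p).\tag{7}$$
In particular, $\Psi_P\le f$.

With $\bar s=\sum_p\lambda_ps(p)$, define the *gap*
$$\Gamma(P,\lambda):=-\min_q\sum_{p\in P}\lambda_p\psi_p(q)=V(\bar s)-V_{\min}+\sum_{p\in P}\lambda_pf(p).\tag{8}$$
The minimum is attained at $q=\nabla V(\bar s)$. The first expression shows that the server can compute the gap from the total responses to $P$. The second shows that the gap is convex in $\lambda$ and bounds the suboptimality of (3). By the minimax theorem,
$$\Gamma(P):=\min_\lambda\Gamma(P,\lambda)=-\min_q\Psi_P(q).\tag{9}$$

**Lemma 10 (Sensitivity of the gap).** For fixed $P$ and $\lambda$, both $\sqrt{\Gamma(P,\lambda)}$ and $\sqrt{\Gamma(P)}$ have sensitivity at most $2\epsilon$.

*Proof.* Let $\Gamma$ and $\Gamma'$ be the values of (8) for adjacent databases, and let $q=\nabla V(\bar s)$ for the first. Smoothness and optimality of $s^*$ give
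$$V(\bar s)-V_{\min}\ge\langle p^*,\bar s-s^*\rangle+\tfrac12\|q-p^*\|^2\ge\tfrac12\|q-p^*\|^2.$$
Consequently,
$$\sum_p\lambda_p\|q-p\|\le\sqrt{2(V(\bar s)-V_{\min})}+\sqrt{2\textstyle\sum_p\lambda_pf(p)}\le2\sqrt\Gamma.$$
Using the same $q$ in the definition of $\Gamma'$ yields $\Gamma'\ge\Gamma-2\epsilon\sqrt\Gamma$, and so $\sqrt\Gamma-\sqrt{\Gamma'}\le2\epsilon$. Symmetry and minimization over $\lambda$ finish the proof. ∎

**Lemma 11 (Selection).** Fix a finite list of menus $Q_a$, each with at most $k$ prices, and positive weights $w_a$ of sum at most one. Choose $P=Q_a$ with probability proportional to $w_ae^{-\sqrt{\Gamma(Q_a)}/16}$. Then draw $\lambda$ from the simplex with density proportional to $e^{-\sqrt{\Gamma(P,\lambda)}/16}$. This procedure is $(\epsilon/2)$-differentially private, and
$$\mathbb E\,\Gamma(P,\lambda)\le O\Big(k^2+\min_a\big\{\Gamma(Q_a)+\ln^2(1/w_a)\big\}\Big).$$

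*Proof.* See Appendix A. ∎

### C. Localization

Set
$$\kappa=2000T^3,\qquad N=\lceil18T\ln\kappa\rceil,\qquad\mu_j=16^j\kappa^{12},$$
and let $J$ be the least positive integer with $\mu_J\ge6\bar R^2$.

**Definition 12.** A pair $(c,A)$, with $A$ invertible, *rounds level $\mu$* if $c+A\mathbb B\subseteq\{f\le\mu\}\subseteq c+\kappa A\mathbb B$. A triple $(c,A,P)$ is a *$\mu$-frame* if, in addition, $c\in P$ and $\{\Psi_P\le\mu\}\subseteq c+\kappa A\mathbb B$.

For a frame, (7) gives $\|A^\top g(c)\|\le\mu$, and hence $\psi_c\ge-\kappa\mu$ on $c+\kappa A\mathbb B$. Outside that ellipsoid, $\Psi_P>\mu$. By (9), every $\mu$-frame satisfies
$$\Gamma(P)\le\kappa\mu.\tag{10}$$

> **Algorithm 2: Localization.** Let $P_J=\{\nabla V(0)\}$. Let $c_J$ be the centroid of the public body $\{\Phi+V(0)\le\mu_J/2\}$, and let $A_J$ be the square root of its covariance. For $j=J-1,\dots,0$, run the following *phase $j$*.
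> 1. Set $\theta=\mu_j/(50T)$, $K=c_{j+1}+\kappa^2A_{j+1}\mathbb B$, and $P=\emptyset$.
> 2. Repeat at most $N$ times:
>    - Let $c$ and $H^2$ be the centroid and covariance of $K$. Broadcast the $2T$ prices $p=c\pm He_t/10$.
>    - For each of them, release $\hat g(p)=g(p)+\xi$ with fresh noise $\xi\sim\mathcal L(2^{j+4}TN)$.
>    - If all satisfy $\|H\hat g(p)\|<20\theta$, leave the loop. Otherwise add the first violating $p$ to $P$, and intersect $K$ with $\{q:\langle\hat g(p),q-p\rangle\le2\theta\}$.
> 3. Using the last $c$ and $H$, set $(c_j,A_j,P_j)=(c,\,H/(10\sqrt T),\,P\cup\{c\})$.

Each queried price is interior to $K$ and strictly satisfies its own cut. Thus $K$ remains a convex body for every value of the noise. Call phase $j$ *good* if all its noise vectors have norm at most $\sqrt{\mu_j}/\kappa^3$.

**Lemma 13 (Localization).**

(i) The pair $(c_J,A_J)$ rounds level $\mu_J$, and $\Gamma(P_J)\le\mu_J$.

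(ii) Phase $j$ is good with probability at least $1-\exp(-2^j\kappa)$.

(iii) If $(c_{j+1},A_{j+1})$ rounds level $\mu_{j+1}$ and phase $j$ is good, then $(c_j,A_j,P_j)$ is a $\mu_j$-frame.

*Proof.* See Appendix B. ∎

### D. Refinement

When all phases are good, $\Gamma(P_0)\le\kappa^{13}$, which is already independent of $n$. Refinement lowers the power of $T$. Write $\mathcal E=c_0+\kappa A_0\mathbb B$, and set
$$M=\lceil210T\ln\kappa\rceil,\qquad\tau=4M(2T+30\ln\kappa),\qquad\sigma=10\tau^2/T=O(T^3\log^2(2T)).$$

> **Algorithm 3: Refinement by reweighting.** Start with $W_0=1$ on $\mathcal E$. For $l=1,\dots,M$:
> 1. Broadcast the mean $p_l$ of the density on $\mathcal E$ proportional to $W_{l-1}$.
> 2. Release $\hat g_l=g(p_l)+\xi_l$ with fresh noise $\xi_l\sim\mathcal L(4M)$.
> 3. Set $W_l(q)=W_{l-1}(q)\exp\big(-(1+\langle\hat g_l,q-p_l\rangle/\sigma)_+\big)$.
>
> Return the single menu $Q=P_0\cup\{p_1,\dots,p_M\}$.

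**Lemma 14.** If $(c_0,A_0,P_0)$ is a $\mu_0$-frame, then $\mathbb E\,\Gamma(Q)\le2\sigma+2$.

*Proof.* See Appendix C. ∎

> **Algorithm 4: Refinement by translation.** Put $\eta=\kappa^{-15}$. Fix an $\eta^2$-net $\mathcal N$ of $\kappa\mathbb B$ with at most $(3\kappa/\eta^2)^T\le\kappa^{32T}$ points. Draw $\kappa^{30}$ independent points $z_l$ uniformly from $[-1,1]^T$. For $y\in\mathcal N$, let
> $$Q_y=P_0\cup\{c_0+A_0(y+\eta z_l):1\le l\le\kappa^{30}\}.$$
> Return all menus that have at most $T+2$ prices and are contained in some $Q_y$.

Algorithm 4 makes no new use of the data. Since $|Q_y|\le\kappa^{31}$, it returns at most $\kappa^{32T+31(T+2)}\le\kappa^{125T}$ menus.

**Lemma 15.** If $(c_0,A_0,P_0)$ is a $\mu_0$-frame, then the menus returned by Algorithm 4 satisfy $\mathbb E\min_Q\Gamma(Q)\le1$.

*Proof.* See Appendix D. ∎

### E. Privacy and suboptimality analysis

*Proof of Theorem 4.* Given the earlier releases and data-independent randomness, all queried prices, stopping decisions, and candidate menus are fixed. Each $g(p)$ has sensitivity at most $\epsilon$. Phase $j$ therefore uses a privacy budget of at most
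$$2TN\cdot\frac{\epsilon}{2^{j+4}TN}=2^{-j-3}\epsilon,$$
and localization uses at most $\epsilon/4$ in total. Algorithm 3 uses $\epsilon/4$, Algorithm 4 uses nothing, and selection uses $\epsilon/2$. Composition proves privacy, whether or not the phases are good. Feasibility follows from (3). ∎

*Proof of Theorem 5.* Every candidate menu has at most $k=N+M+1=O(T\log(2T))$ prices. We bound the expectation of the minimum in Lemma 11.

Let $j^*\in\{0,\dots,J\}$ be the least index such that all phases $j$ with $j^*\le j<J$ are good. Lemma 13 and (10) give $\Gamma(P_{j^*})\le\kappa\mu_{j^*}$. For $j\ge1$, the event $j^*=j$ requires that phase $j-1$ is not good. Using the candidate $P_{j^*}$, the event $j^*\ge1$ contributes at most
$$\sum_{j\ge1}\exp(-2^{j-1}\kappa)\big(16^j\kappa^{13}+(j+2)^2\big)=O(1).$$

If $j^*=0$, refinement starts from a $\mu_0$-frame and uses fresh randomness. In version A, Lemma 14 bounds the contribution by $2\sigma+2+\ln^22$. In version B, Lemma 15 bounds it by $1+\ln^2(2\kappa^{125T})$. Hence $\mathbb E\,\Gamma(P,\lambda)$ is $O(T^3\log^2(2T))$ in version A and $O(T^2\log^2(2T))$ in version B. Equations (6) and (8) convert these into the stated bounds.

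Including the queries at the centers $c_j$, there are at most $J(N+1)+M+O(1)$ rounds, and $J=O(\log(2+\bar R))$. The large round of version B has at most $\kappa^{32T+31}=(2T)^{O(T)}$ prices. ∎

## VI. Lower bounds and the case of EV charging

We return to the original units. Both constructions have *rigid* users, whose sets are singletons, and *flexible* users, whose sets are the same in all databases considered. By joint privacy, replacing $k$ rigid sets by neighbors changes the probability of any event about the flexible allocations by a factor of at most $e^{k\epsilon}$.

*Proof of Theorem 6.* Let the family consist of the ball $\frac\Delta2\mathbb B$ and its singletons, with every two sets neighbors. Its sensitivity is $\Delta$. Put $k=\lceil T/\epsilon\rceil$, so that $k\epsilon\le2T$. In database $D_a$, the first $k$ users hold $\{a\}$ and the other $n-k\ge k$ users hold the ball.

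Then $U^*=0$, and the suboptimality is $\frac L2\|Y+ka\|^2$, where $Y$ is the total flexible allocation. For $a$ uniform on $\frac\Delta2\mathbb B$,
$$\mathbb E_a\,\mathbb P_{D_a}\Big(\|Y+ka\|\le\frac{k\Delta}{30}\Big)\le e^{2T}\,\mathbb E_a\,\mathbb P_{D_0}\Big(\|Y+ka\|\le\frac{k\Delta}{30}\Big)\le\Big(\frac{e^2}{15}\Big)^T\le\frac12.$$
The middle inequality is a volume comparison for each fixed $Y$. Some $D_a$ therefore has expected suboptimality at least $\frac L4(k\Delta/30)^2$. ∎

*Proof of Theorem 7.* The upper bounds follow from Theorem 5 with $L=\gamma^2/n^2$.

For the lower bound, put $h=\max(\delta r,\delta E)\ge\Delta/3$ and $k=\lceil1/\epsilon\rceil$. Form $\lfloor T/2\rfloor$ disjoint pairs of slots. Give each pair $(t,t')$ a bit and $k$ rigid users. According to the bit, these users all have

- the specification $(\frac h2e_t,\frac h2)$ or $(\frac h2e_{t'},\frac h2)$, if $h=\delta r$;
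- the specification $(2he_t,h)$ or $(2he_t,2h)$, otherwise.

In each case the two specifications are neighbors. Distribute the remaining users so that each pair has at least $k$ of them, with the flexible specification $(2h(e_t+e_{t'}),2h)$.

The total load on each pair is fixed, and the flexible users can equalize its two slots. The suboptimality of a total $s$ is thus $\sum_{(t,t')}(s_t-s_{t'})^2/(4m^2)$.

Fix a pair and all other bits. When its bit is $b$, write $s_t-s_{t'}=Y+y_b$, where $Y$ is the flexible contribution. Then $|y_0-y_1|=kh$. Since $k\epsilon\le2$,
$$\mathbb E_0(Y+y_0)^2+\mathbb E_1(Y+y_1)^2\ge e^{-2}\,\mathbb E_0\big[(Y+y_0)^2+(Y+y_1)^2\big]\ge\frac{k^2h^2}{2e^2}.$$
Averaging over uniform bits and summing over pairs gives the lower bound $\lfloor T/2\rfloor h^2/(16e^2m^2\epsilon^2)$. ∎

## VII. Conclusions

For large populations, the worst-case cost of pure differential privacy in problem (2) is $L\Delta^2/\epsilon^2$ times a factor between $\Omega(T^2)$ and $O(T^2\log^2(2T))$. For EV charging with a fixed horizon, it is $\Theta((n\epsilon)^{-2})$. We do not know whether the factor $\log^2(2T)$ is necessary, or whether the accuracy of version B can be achieved with polynomially many prices. The exact power of $T$ for the special constraints of EV charging also remains open.

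## Appendix A. Proof of Lemma 11

By Lemma 10 and Proposition 8, each of the two draws is $(\epsilon/4)$-differentially private. For any index $a$, bounding the normalizing sum below by its $a$-th term gives
$$\mathbb P\Big(\sqrt{\Gamma(P)}\ge\sqrt{\Gamma(Q_a)}+16\ln(1/w_a)+16t\Big)\le e^{-t},\qquad t\ge0.$$
Thus $\mathbb E\,\Gamma(P)=O(\Gamma(Q_a)+\ln^2(1/w_a)+1)$.

Now condition on $P$. If $|P|=1$, there is nothing more to prove. Otherwise put $z=\sqrt{\Gamma(P)}+64k$ and $\Lambda_t=\{\lambda:\Gamma(P,\lambda)\le t^2z^2\}$. For $t\ge1$, contraction by the factor $t^{-2}$ toward a minimizer maps $\Lambda_t$ into $\Lambda_2$, by convexity. Hence $\operatorname{vol}\Lambda_t\le t^{2k}\operatorname{vol}\Lambda_2$. For integers $t\ge3$,
$$\mathbb P(\lambda\in\Lambda_{t+1}\setminus\Lambda_t)\le(t+1)^{2k}e^{-(t-2)z/16}\le\big((t+1)e^{-2(t-2)}\big)^{2k}\le(t+1)e^{-2(t-2)}.$$
Summing over $t$ shows that the conditional expectation of $\Gamma(P,\lambda)$ is $O(z^2)=O(\Gamma(P)+k^2)$. ∎

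## Appendix B. Proof of Lemma 13

**(i)** Put $p^\circ=\nabla V(0)$ and $f^\circ=\Phi+V(0)$. Then $f^\circ(p^\circ)=0$ and $f^\circ(p)\ge\frac12\|p-p^\circ\|^2$. The function $\chi(p)=\langle p,s(p)\rangle$ is $\bar R$-Lipschitz. Convexity and smoothness of $V$ give
$$0\le V_{\min}-V(0)-\chi(p^\circ)\le\bar R^2/2.$$
Since $f-f^\circ=V_{\min}-V(0)-\chi$, we obtain
$$|f(p)-f^\circ(p)|\le\tfrac12\bar R^2+\bar R\|p-p^\circ\|\le\tfrac32\bar R^2+\tfrac12f^\circ(p)\le\tfrac14\mu_J+\tfrac12f^\circ(p).$$
It follows that
$$\{f^\circ\le\mu_J/2\}\subseteq\{f\le\mu_J\}\subseteq\{f^\circ\le5\mu_J/2\}.$$
By Proposition 9(ii) and (5), the first set contains $c_J+A_J\mathbb B$, and the last lies in $c_J+10(T+1)A_J\mathbb B$. This proves the rounding claim. Finally, $g(p^\circ)=-s(p^\circ)$, so (7) and (9) give $\Gamma(P_J)\le\bar R^2/2\le\mu_J$.

**(ii)** We have $N\le140T^2$, and so $16TN\le2\kappa$. The ratio of the allowed norm to the noise scale is $2^j\kappa^3/(16TN)\ge2^j\kappa^2/2$. By (4), the failure probability is at most $2TN\cdot2^T\exp(-2^j\kappa^2/4)\le\exp(-2^j\kappa)$.

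**(iii)** Write $\mu=\mu_j$, and let $K^\circ$ be the initial body of the phase.

*The cuts are valid.* The set $\{f\le16\mu\}$ has diameter at most $2\sqrt{32\mu}$, so $K^\circ$ has diameter at most $12\kappa^2\sqrt\mu$. Every noise vector of the phase therefore satisfies
$$|\langle\xi,q-p\rangle|\le12\mu/\kappa\le\theta\qquad\text{for all }p,q\in K^\circ.\tag{11}$$
By (7) and (11), a point $q\in K^\circ$ with $\psi_p(q)\le\theta$ survives the cut at $p$. Taking $\Psi_\emptyset=-\infty$, we have throughout the phase
$$\{f\le\theta\}\subseteq K^\circ\cap\{\Psi_P\le\theta\}\subseteq K.\tag{12}$$

*The stopping test is reached.* By (5),
$$\operatorname{vol}\{f\le\theta\}\ge(800T)^{-T}\operatorname{vol}\{f\le16\mu\}\ge\kappa^{-3T}\operatorname{vol}K^\circ.$$
A cut with vector $\hat g$ removes every $q$ with $\langle\hat g,q-c\rangle>\|H\hat g\|/5$, because such a point has $\langle\hat g,q-p\rangle>\|H\hat g\|/10\ge2\theta$. By Proposition 9(i), it removes a fraction at least $1/e-1/5>1/6$ of the volume. Since $(5/6)^N<\kappa^{-3T}$, making $N$ cuts would contradict (12).

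*Inner inclusion.* Consider the last round. We have $p^*\in K\subseteq c+(T+1)H\mathbb B$. By (7), (11), and the stopping test, each of the $2T$ prices satisfies
$$f(p)\le\langle g(p),p-p^*\rangle\le20\theta(T+1.1)+\theta\le\mu.$$
Their convex hull contains $c+A_j\mathbb B$, so $c+A_j\mathbb B\subseteq\{f\le\mu\}$.

*Outer inclusion.* The inner inclusion and the hypothesis give $c+A_j\mathbb B\subseteq c_{j+1}+\kappa A_{j+1}\mathbb B$. By central symmetry, $A_j\mathbb B\subseteq\kappa A_{j+1}\mathbb B$. Hence
$$K\subseteq c+20T^{3/2}A_j\mathbb B\subseteq c_{j+1}+\kappa(1+20T^{3/2})A_{j+1}\mathbb B\subset\operatorname{int}K^\circ.$$
In particular, $P\ne\emptyset$. By (12), the convex set $\{\Psi_P\le\theta\}$ contains $p^*\in K^\circ$ and misses the boundary of $K^\circ$. It therefore lies in $K^\circ$, and hence in $K$. Applying (5) with $q_0=p^*$ and $t=50T$ gives
$$\{\Psi_P\le\mu\}\subseteq c+2000T^{5/2}A_j\mathbb B\subseteq c+\kappa A_j\mathbb B.$$
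Since $\Psi_P\le\Psi_{P_j}\le f$, the triple $(c_j,A_j,P_j)$ is a $\mu$-frame. ∎

## Appendix C. Proof of Lemma 14

We show that the total weight decays quickly, whereas a large gap would leave a substantial set whose weight is reduced only by noise.

Each $W_l$ is log-concave. Step $l$ never increases the weight, and it multiplies the weight by at most $1/e$ on $\{q:\langle\hat g_l,q-p_l\rangle\ge0\}$. By Proposition 9(i), this set carries at least a fraction $1/e$ of the weight. Since $1-e^{-1}(1-e^{-1})<0.77$,
$$\int_{\mathcal E}W_M\le0.77^M\operatorname{vol}\mathcal E.\tag{13}$$

Let $v_l(q)$ be the unit vector in the direction $q-p_l$, or zero if $q=p_l$. By (7),
$$\langle\hat g_l,q-p_l\rangle\le\psi_{p_l}(q)+\langle\xi_l,q-p_l\rangle-\tfrac12\|q-p_l\|^2\le\psi_{p_l}(q)+\tfrac12\langle\xi_l,v_l(q)\rangle^2.$$
Put
$$X(q)=\frac1{2\sigma}\sum_{l=1}^M\langle\xi_l,v_l(q)\rangle^2,\qquad Z=\{\Psi_Q\le-\sigma\}.$$
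The frame property gives $Z\subseteq\mathcal E$, and the preceding inequality gives $W_M\ge e^{-X}$ on $Z$.

Suppose that $\Gamma(Q)>2\sigma$. By (9), some $q_0$ has $\Psi_Q(q_0)<-2\sigma$. Also, $\Psi_Q\le\mu_0$ on $c_0+A_0\mathbb B$. By convexity, $Z$ contains $(1-t)q_0+t(c_0+A_0\mathbb B)$ for $t=\sigma/(2\sigma+\mu_0)\ge\kappa^{-13}$. Thus $\operatorname{vol}Z\ge\kappa^{-14T}\operatorname{vol}\mathcal E$. The Cauchy–Schwarz inequality $(\operatorname{vol}Z)^2\le\int_Ze^{-X}\int_Ze^X$ and (13) now imply
$$I:=\frac1{\operatorname{vol}\mathcal E}\int_{\mathcal E}e^{X}\ge\kappa^{-28T}\,0.77^{-M}.\tag{14}$$

By (4), the probability that some $\|\xi_l\|$ exceeds $\tau$ is at most $M\kappa^{-15}\le\kappa^{-13}$. Condition on the norms, and suppose that none exceeds $\tau$. For fixed $q$, the direction of $\xi_l$ is uniform and independent of the earlier noise vectors, which determine $v_l(q)$.

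The even moments of a coordinate of a uniform unit vector are at most those of $\zeta/\sqrt T$, where $\zeta$ is standard normal. Each factor of $e^{X(q)}$ thus has conditional expectation at most $\mathbb E\,e^{\zeta^2/20}=0.9^{-1/2}<1.06$. Iterated conditioning and Fubini's theorem give $\mathbb E\,I\le1.06^M$. By Markov's inequality, (14) has conditional probability at most
$$\kappa^{28T}(0.77\cdot1.06)^M\le\kappa^{28T}e^{-M/5}\le\kappa^{-13}.$$
Hence $\mathbb P(\Gamma(Q)>2\sigma)\le2\kappa^{-13}$. By (10), we always have $\Gamma(Q)\le\Gamma(P_0)\le\kappa^{13}$, and the lemma follows. ∎

## Appendix D. Proof of Lemma 15

Write $(c,A,\mu)=(c_0,A_0,\mu_0)$. The subgradients on $\mathcal E$ can be arbitrarily large, so we normalize them:
$$\tilde g(x)=A^\top g(c+Ax),\qquad\omega(x)=\frac1{\mu+\|\tilde g(x)\|},\qquad F(x)=\omega(x)\tilde g(x).$$
Then $\|F\|\le1$. For $v\in\mathbb B$, (7) and the inner inclusion give $\langle\tilde g(x),v-x\rangle\le\mu$. Maximizing over $v$ gives $\langle\tilde g(x),x\rangle\ge\|\tilde g(x)\|-\mu$, or
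$$\langle F(x),x\rangle\ge1-2\mu\,\omega(x)\qquad\text{for all }x.\tag{15}$$

Let $\bar F(y)=\mathbb E\,F(y+\eta z)$, with $z$ uniform on $[-1,1]^T$. The densities of $y+\eta z$ and $y'+\eta z$ have $L^1$ distance at most $\|y-y'\|_1/\eta$. Hence $\bar F$ is $(\sqrt T/\eta)$-Lipschitz. Brouwer's theorem, applied to $y\mapsto\Pi_{\kappa\mathbb B}(y-\bar F(y))$, gives $y^*\in\kappa\mathbb B$ with
$$\langle\bar F(y^*),y^*-x\rangle\le0\qquad\text{for all }x\in\kappa\mathbb B.$$
Fix $y\in\mathcal N$ within distance $\eta^2$ of $y^*$. This choice does not depend on the $z_l$.

Put $x_l=y+\eta z_l$. Let $\operatorname{avg}$ denote the average over $l$, and set $\hat F=\operatorname{avg}F(x_l)$ and $\hat\omega=\operatorname{avg}\omega(x_l)$. Since $\|x_l-y^*\|\le2\eta\sqrt T$, every $x\in\kappa\mathbb B$ satisfies
$$\operatorname{avg}\langle F(x_l),x_l-x\rangle\le2\eta\sqrt T+2\kappa\|\hat F-\bar F(y^*)\|=:\zeta.\tag{16}$$
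There are $\eta^{-2}$ independent samples, so $\mathbb E\|\hat F-\bar F(y)\|\le\eta$. Moreover, $\|\bar F(y)-\bar F(y^*)\|\le\eta\sqrt T$. Therefore $\mathbb E\,\zeta\le6\kappa\eta\sqrt T$.

Suppose that $\zeta\le1/2$. Taking $x=0$ in (16) and using (15) gives $\hat\omega\ge1/(4\mu)$. For $q=c+Ax\in\mathcal E$, (7) and (16) give
$$\hat\omega\,\Psi_{Q_y}(q)\ge\operatorname{avg}\,\omega(x_l)\psi_{c+Ax_l}(q)\ge\operatorname{avg}\langle F(x_l),x-x_l\rangle\ge-\zeta.$$
Outside $\mathcal E$, we have $\Psi_{Q_y}\ge\Psi_{P_0}>\mu$. Thus $\Gamma(Q_y)\le4\mu\zeta$ by (9).

If instead $\zeta>1/2$, then (10) gives $\Gamma(Q_y)\le\kappa\mu\le2\kappa\mu\zeta$. In both cases $\Gamma(Q_y)\le2\kappa\mu\zeta$, so
$$\mathbb E\,\Gamma(Q_y)\le12\sqrt T\,\kappa^{14}\eta\le1.$$

Finally, (8) depends on $\lambda$ only through $\sum_p\lambda_p(s(p),f(p))\in\mathbb R^{T+1}$. By Carathéodory's theorem, some subset of $Q_y$ with at most $T+2$ prices has the same gap as $Q_y$. Algorithm 4 returns this subset. ∎
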